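\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\mil}{\ensuremath{\mathbf{M}_{\rightarrow}}}
\newcommand{\cc}{\ensuremath{\mathbf{c}}}
\newcommand{\LC}{\ensuremath{\mathcal{L}_{C}}}
\newcommand{\eqv}{\leftrightarrow}
\newcommand{\tri}{\triangleright}
\newcommand{\G}{\mathcal{G}}
\newcommand{\QED}{\begin{center}Q.E.D.\end{center}}

\title{Validity for positive first-degree intuitionistic operators\\ is trivial or PSPACE-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Statman showed that implication alone makes Intuitionistic Logic PSPACE-complete. Haeusler studied logics whose operators are given by general Natural Deduction rules, and obtained hardness when implication is among the operators. We ask which operators are hard by themselves. We answer this for every finite set of intuitionistic operators defined without negation and without nested implications. This covers Prawitz's introduction schema, with the elimination rule given by inversion. If all the operators are definable from $\land,\lor,\top,\bot$, then Validity is decided by one row of a truth-table. Otherwise Derivability is PSPACE-complete, and so is Validity as soon as the logic has one theorem. Neither conjunction nor modus ponens is needed. For instance, Validity is PSPACE-complete for the single operator $(p\to q)\lor(q\to p)$, although all its compound formulas are classical tautologies. It is also PSPACE-complete for the biconditional alone.
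\end{abstract}

\section{Introduction}

In \cite{Statman}, Statman proved that the implicational fragment \mil{} of Intuitionistic Logic is PSPACE-complete. Haeusler \cite{Haeusler} extended Statman's translation to operators given by general introduction and elimination rules, in order to draw a PSPACE upper bound from the sub-formula property. The lower bound in \cite{Haeusler} is inherited from \mil, which is assumed to be part of the logic. In this article we determine what happens when that assumption is dropped.

In the schema of Prawitz \cite{Prawitz}, an introduction rule $r$ for an operator $\cc$ has premises $\beta_{r,i}$, each of which may discharge a set $\Delta_{r,i}$ of assumptions. The premises and the assumptions are arguments of $\cc$. With the elimination rule determined by inversion, in the form given by Schroeder-Heister \cite{SH}, the operator means
\begin{equation}\label{eq:prawitz}
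\textstyle\bigvee_r\bigwedge_i\bigl(\bigwedge\Delta_{r,i}\to\beta_{r,i}\bigr),
\end{equation}
and its logic is a fragment of Intuitionistic Logic. We classify all these fragments and, more generally, those whose operators are defined by negation-free formulas without nested implications. Systems with weaker or unrelated elimination rules, which \cite{Haeusler} also allows, are not treated here.

The result, Theorem~\ref{thm:main}, is that Derivability is PSPACE-complete as soon as one such operator is not definable from $\land,\lor,\top,\bot$. The same then holds for Validity, unless the logic has no theorems. Thus each of
\begin{equation}\label{eq:examples}
p\eqv q,\qquad (p\to q)\lor(q\to p),\qquad p\lor(p\to q),\qquad (p\eqv q)\lor(q\eqv r)\lor(p\eqv r)
\end{equation}
is as hard as implication when taken as the only operator. None of them defines $\land$, $\lor$ or $\to$. With any of the last three, every compound formula is a classical tautology, so there is no direct way even to assume that one formula implies another. Most of our proof deals with this situation.

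For Classical Logic, sets of operators were classified by Lewis \cite{Lewis} for satisfiability and by Beyersdorff, Meier, Thomas and Vollmer \cite{BMTV} for derivability. These results rest on Post's lattice, which does not apply here. The survey \cite[Section 5.2]{BCGM} points out that the same kind of question can be put for intuitionistic fragments. The refinements of Statman's theorem that we know keep implication and restrict something else, such as the number of variables \cite{Rybakov} or the order of formulas \cite{SUZ}. We have found no earlier determination of the complexity for any operator in (\ref{eq:examples}).

Some ingredients are borrowed. Lemma~\ref{lem:network} starts from the usual coding of quantified Boolean formulas \cite{Statman,Svejdar}. The choice of an operator of least arity in Lemma~\ref{lem:minimal} is a standard device of clone theory \cite{Swier}. The term $(a\eqv b)\eqv a$ comes from the theory of equivalential algebras \cite{KW}. Our variants of models are an elementary form of the semantics of propositional quantifiers \cite{Pitts,Visser}.

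\section{Operators and their Kripke models}

A \emph{positive} formula is built from variables and $\top$ by $\land$, $\lor$ and $\to$. It is of the \emph{first degree} if no implication occurs inside another.

\begin{definition}[Operators]
A \emph{first-degree operator} $\cc(p_1,\ldots,p_k)$ abbreviates either $\bot$ or a positive formula of the first degree in $p_1,\ldots,p_k$. It is a \emph{lattice operator} if it is intuitionistically equivalent to a formula built with $\land,\lor,\top,\bot$ only. For a finite set $C$ of operators, \LC{} is Intuitionistic Logic restricted to the formulas built from variables by the operators of $C$.
\end{definition}

\textbf{Validity} is the problem whether $\vdash\alpha$, and \textbf{Derivability} is the problem whether $\Gamma\vdash\alpha$ for a finite $\Gamma$. Formulas are written out as trees, without sharing. A \emph{\cc-formula} is one built from variables with \cc{} alone.

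A \emph{model} is a finite rooted Kripke model. A point \emph{sees} itself and the points above it, and these form its \emph{cone}. A formula \emph{holds} if the root forces it, and is \emph{refuted} otherwise. In a given model we identify a formula with the set of points that force it, and write $A\le B$ for inclusion. Two more notations are used throughout.
\begin{itemize}
\item $\delta(A,B)$ is $A\lor(A\to B)$. It is false at $w$ exactly when $w\notin A$ and $w$ sees a point of $A\setminus B$.
\item $A\ll B$ says that $(B\to A)\to B$ holds, that is, every point outside $B$ sees a point of $B\setminus A$. This implies $A\le B$, and it is preserved when $A$ shrinks or $B$ grows.
\end{itemize}

Write $[k]=\{1,\ldots,k\}$. The \emph{pattern} of $(A_1,\ldots,A_k)$ at a point is the set of $i\in[k]$ such that $A_i$ is true there. Let $\cc\neq\bot$ be a first-degree operator and $F$ a nonempty family of patterns. Evaluate the definition of \cc{} on $F$ by counting an implication, or a variable outside all implications, as true when every member of $F$ satisfies it classically. Call $F$ \emph{good} if the result is true, and \emph{bad} otherwise. Then $\cc(A_1,\ldots,A_k)$ is true at $w$ if and only if the family of patterns seen by $w$ is good. Nonempty subfamilies of good families are good, and adding the pattern $[k]$ never affects goodness.

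\begin{definition}[Weak operators]
A first-degree operator \cc{} of arity $k\geq2$ is \emph{weak} if $\cc(p_1,\ldots,p_k)$ is not valid, but follows from each $p_i$ and from each $p_i\eqv p_l$ with $i\ne l$.
\end{definition}

If \cc{} is weak, the family of all patterns is bad, and a \cc-formula is true wherever one of its variables is true. Let $a\tri b$ denote $b\lor(a\eqv b)$.

\begin{lemma}\label{lem:minimal}
From a first-degree operator that is not a lattice operator one obtains, by permuting or identifying arguments and substituting $\top$ for arguments, either a weak operator or one of $\to$, $\eqv$, $\tri$.
\end{lemma}

\noindent{\em Proof of lemma.}
Among the non-lattice operators so obtained take \cc{} of least arity $k$. The family $\{\emptyset\}$ is good. Otherwise \cc{} would be equivalent to $\bigvee_i(p_i\land\cc[p_i:=\top])$, which is a lattice operator by minimality.

Suppose that some $\{P\}$ is bad. Put $a$ in the places of $P$ and $b$ in the others. The good families of the resulting operator are contained in $\{\emptyset,\{b\},\{a,b\}\}$. It is $a\to b$ if $\{\emptyset,\{b\}\}$ is good, it is $a\eqv b$ if $\{\{b\}\}$ is bad, and it is $a\tri b$ in the remaining case.

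If no $\{P\}$ is bad, then \cc{} is a classical tautology. Substituting $\top$ for an argument, or identifying two arguments, gives a lattice operator that is a classical tautology and hence is valid. Since \cc{} itself is not valid, $k\ge2$ and \cc{} is weak.
\QED

\begin{definition}[Variants]
Let $Z$ be a set of variables. Two models are \emph{$Z$-variants} if the same positive formulas without variables from $Z$ hold in both. We can \emph{arrange} a condition \emph{by changing $Z$} if the current model has a $Z$-variant that satisfies it.
\end{definition}

Every condition that we arrange says that some positive formulas hold or are refuted. It therefore survives later changes of variables that it does not mention. An arbitrary up-set is carried along by first naming it with a fresh variable. By the same device, a statement about variables outside $Z$ applies to any positive formulas free of $Z$ put in their place.

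The following constructions give $Z$-variants, whatever persistent values the variables of $Z$ receive.
\begin{itemize}
\item Add a greatest point at which all variables are true.
\item Take a rooted p-morphic preimage. Examples are the product with a finite rooted poset, and a new root placed below the old one with the same valuation.
\item \emph{Graft}: choose points $w\le w'$ and place a fresh $Z$-variant of the cone of $w'$ above $w$ and the points below $w$.
\end{itemize}
For grafting, note that an implication free of $Z$ fails in the grafted part only if it fails at $w'$. So, by induction, such formulas keep their values at the old points.

We also record a simple fact. In the product with a two-element chain, let $U$ be the union of $A$ and the upper copy. Then
\begin{equation}\label{eq:double}
A\ll U,\quad\text{and $U$ agrees with $A$ on the lower copy.}
\end{equation}

\section{Translating quantified Boolean formulas into \LC}

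We first translate a quantified Boolean formula into a set of inequalities. Then we show how to assume many inequalities inside one formula of small depth. Finally we express the inequalities with each operator of Lemma~\ref{lem:minimal}.

\subsection{Networks}

A \emph{network} is a finite set $V$ of variables with a goal $g_0\in V$, a set of triples $(a,b,y)$ called \emph{tests}, and a set of quadruples $(p,x,y,g)$ called \emph{gates}. In the next lemma, part (b) provides much more than part (a) uses. This gap will allow us to work with approximations of implication.

\begin{lemma}\label{lem:network}
From a closed quantified Boolean formula $\Psi$ we can compute in polynomial time a network with the following properties.
\begin{itemize}
\item[(a)] Suppose that some model refutes $g_0$ and satisfies $(a\to b)\le y$ for all tests and $p\le g\lor(x\to y)$ for all gates. Then $\Psi$ is true.
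\item[(b)] Suppose that $\Psi$ is true. Then there is a model, with further variables $r^1,r^2,r^3$ for each $r\in V$ and $b'$ for each test, in which every $r\in V$ is refuted, $r^3\ll r^2\ll r^1\ll r$, every test satisfies
\begin{equation}\label{eq:test}
b\ll b',\qquad \delta(a,b')\ll y^2,
\end{equation}
and every gate satisfies
\begin{gather}
x\ll x\lor y^2,\qquad \delta(y^1,x\lor y^2)\le g^3,\label{eq:gate1}\\
p\ll(x\to y^2),\qquad \delta\bigl(g^1,g^3\lor(x\to y^2)\bigr)\text{ is refuted.}\label{eq:gate2}
\end{gather}
\end{itemize}
\end{lemma}

\noindent{\em Proof of lemma.}
Let $\Psi$ be $Q_1\xi_1\ldots Q_n\xi_n\,\theta$ with $\theta$ in conjunctive normal form. After adding a variable we may assume that $Q_1=\forall$ and that the literal $\xi_1$ belongs to every clause. A \emph{position} of length $i$ chooses a literal for each of $\xi_1,\ldots,\xi_i$. It is \emph{winning} if it makes the rest of $\Psi$ true.

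Take the $2n$ literals $\ell$ as separate variables, together with variables $d_\ell$ and $g_0,\ldots,g_n$. For each literal $\ell$ of $\xi_i$ include the test $(\ell,g_i,d_\ell)$. Consider the following requirements:
\begin{itemize}
\item $d_\ell\le g_{i-1}$ for both literals $\ell$ of $\xi_i$, if $Q_i=\forall$;
\item $d_{\xi_i}\land d_{\bar\xi_i}\le g_{i-1}$, if $Q_i=\exists$;
\item $\bar\ell_1\land\ldots\land\bar\ell_m\le g_n$ for each clause $\ell_1\lor\ldots\lor\ell_m$.
\end{itemize}
For each requirement $p_1\land\ldots\land p_m\le g_i$ take a new \emph{chain} of variables $s_0,\ldots,s_m$. Include the gates $(p_t,s_{t-1},s_t,g_i)$ for $1\le t\le m$ and the test $(s_0,s_m,g_i)$.

(a) At a point where all $p_t$ are true and $g_i$ is false, the gates give $s_0\to s_m$, and then the test gives $g_i$. So the model meets the requirements. Now use downward induction on $i$: if a point forces the literals of a position of length $i$ but does not force $g_i$, that position is winning. For $i=n$ this follows from the requirements for the clauses. For $i<n$, the variable $d_\ell$ is false for both literals $\ell$ of $\xi_{i+1}$, or for one of them, according to $Q_{i+1}$. For each such $\ell$ the point sees a point of $\ell\setminus g_{i+1}$, and the inductive hypothesis applies. The case $i=0$ says that $\Psi$ is true.

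(b) Order $V$ as follows. First come the literals. Then, for $i=n,\ldots,0$, come the chains of the requirements for $g_i$, one after another, then $g_i$, and then (if $i>0$) the two variables $d_\ell$ of $\xi_i$. In this order $a,b<y$ in each test, and $p,x<y<g$ in each gate. We first build a model $M$ that refutes all of $V$ and satisfies, for tests and gates respectively,
\begin{equation}\label{eq:plain}
\delta(a,b)\le y;\qquad p\land x\le y,\quad x\lor y\le g.
\end{equation}

Take the tree of positions whose initial segments are all winning, and replace each position $\sigma$ by two points $\sigma^-<\sigma^+$. The literals true at these points are those of $\sigma$. Make $g_i$ true at the points $\sigma^+$ with $|\sigma|=i$ and at all points above them. Put $d_\ell=\delta(\ell,g_i)$ and $s_t=g_i\land p_1\land\ldots\land p_t$. In (\ref{eq:plain}) only the tests $(s_0,s_m,g_i)$ need checking. A point outside $g_i$ is outside $s_0$ and sees some $\sigma^+$ with $|\sigma|=i$. There $s_0$ is true. Some $p_t$ is false there, because $\sigma$ satisfies $\theta$ if $i=n$, while for $i<n$ the variable $d_\ell$ is false at $\sigma^+$ whenever $\sigma\ell$ is winning. Every literal occurs in the tree, by our assumption on $\xi_1$. Hence all the $d_\ell$ are refuted, as are the other variables.

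We also want $x\to y$ to be refuted for every gate. For the gate $(p_t,s_{t-1},s_t,g_i)$ take a copy of the model. In it, make $s_{t-1}$ and all variables after $s_t$ true everywhere, and put $s_t=p_t$. By the ordering, the copy satisfies (\ref{eq:plain}), and it refutes $s_{t-1}\to s_t$. Place all these copies above the root. This completes $M$.

The required model is based on $M\times\{1,\ldots,4|V|+1\}$, with the second factor ordered by $\ge$. For an up-set $A$ of $M$, its \emph{lift at level $\tau$} is
\[
A[\tau]=\{(w,e): w\in A\text{ or }e\le\tau\}.
\]
If $A\subseteq B$ and $\rho<\tau$, then $A[\rho]\ll B[\tau]$, since a point $(w,e)$ outside $B[\tau]$ sees $(w,\tau)$. If $r$ is the $m$-th variable, interpret it by $r[4m]$ and interpret $r^i$ by $r[4m-i]$.

Fix a test or a gate, and let $\tau$ be the level of $y^2$. For a test put $b'=b[\tau-1]$. If $(w,e)\notin y^2$, then $\delta(a,b)$ is false at $w$ in $M$, so $(w,\tau)\in y^2\setminus\delta(a,b')$. This gives (\ref{eq:test}).

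For a gate, a point $(w,e)$ outside $x\lor y^2$ sees $(w,\tau)\in y^2\setminus x$. A point $(w,e)$ outside $g^3$ has $w\notin x\lor y$, so it is outside $y^1$ and sees $(w,\tau+1)\in y^1\setminus(x\lor y^2)$. This gives (\ref{eq:gate1}). A point outside $x\to y^2$ sees some $(w,e)$ with $w\in x\setminus y$ and $e>\tau$. Then $w\notin p$, so $(w,\tau)\in y^2\setminus p$. Finally, over the root of $M$ and at the level of $g^1$, the formula $g^1$ is true while $g^3$ and $x\to y^2$ are false. This gives (\ref{eq:gate2}).
\QED

\subsection{Assuming many hypotheses in logarithmic depth}

Fix an operator \cc{} that is weak or is one of $\to,\eqv,\tri$. Our substitutes for implication repeat their arguments, as does the identification of arguments in Lemma~\ref{lem:minimal}. Discharging hypotheses one after another would therefore give formulas of exponential size.

\begin{definition}[Steps and links]
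A \emph{step} consists of a \cc-formula $S(g)$, a set $Z$ of \emph{private} variables with $g\notin Z$, and positive formulas $\varepsilon,\alpha,\omega$ not containing $g$. We call $\varepsilon$ its \emph{effect}, and say that it is \emph{ready} when $\alpha$ holds and $\omega$ is refuted. It is required that:
\begin{itemize}
\item[(i)] $(\varepsilon\to g)\to S$ is valid;
\item[(ii)] if the step is ready and $g$ is refuted, we can arrange that $S$ is refuted by changing $Z$.
\end{itemize}
A \emph{link} is a step $\Lambda(a,g)$ with effect $a\to h$, where $a$ is not private and $h$ is a \cc-formula free of $a$, $g$ and private variables. It is required that, if $a$ is refuted, we can arrange that $\Lambda$ is ready and $h$ is refuted by changing the variables of the link other than $a$ and $g$.
\end{definition}

\begin{lemma}\label{lem:balance}
Suppose that \cc{} has a link. Let $S_1,\ldots,S_m$ be steps with effects $\varepsilon_1,\ldots,\varepsilon_m$ and let $G$ be a \cc-formula, all of depth at most $d$. Suppose that no private variable of a step occurs in another step or in $G$. Then we can construct a \cc-formula $\Phi$ of depth $O(d+\log m)$ such that $(\bigwedge_i\varepsilon_i\to G)\to\Phi$ is valid, and such that $\Phi$ is refutable if some model makes all the steps ready and refutes $G$.
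\end{lemma}

\noindent{\em Proof of lemma.}
For one step put $\Phi(S_1;G)=S_1(G)$. Split a longer list into halves $\Sigma'$ and $\Sigma''$, take a copy of the link with fresh variables, and put
\[
\Phi''=\Phi(\Sigma'';G),\qquad\Phi'=\Phi(\Sigma';h),\qquad \Phi(\Sigma'\Sigma'';G)=\Lambda(\Phi'',\Phi').
\]
The depth is as stated. Assume $\bigwedge_i\varepsilon_i\to G$ and $\Phi''\to h$. By induction the effects of $\Sigma'$ imply $\Phi''$, and hence $h$. By induction again we obtain $\Phi'$. So $\bigwedge_i\varepsilon_i\to G$ implies $(\Phi''\to h)\to\Phi'$, which implies $\Phi$ by (i).

For the second claim we show by induction that $\Phi$ can be refuted by changing only the private variables of its steps and the variables of its links. For one step this is (ii). Otherwise, first arrange that $\Phi''$ is refuted; the steps of $\Sigma'$ remain ready. Next make the link ready for $a:=\Phi''$, with $h$ refuted. Then arrange that $\Phi'$ is refuted. This changes no variable of $\Phi''$ or of the link, so the link remains ready. Its private variables occur in neither $\Phi'$ nor $\Phi''$, so (ii) applies.
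\QED

We call \cc{} \emph{hard} if from each closed quantified Boolean formula $\Psi$ we can compute in polynomial time a \cc-formula of depth $O(\log|\Psi|)$ that is refutable exactly when $\Psi$ is true.

\subsection{The three binary operators}

\begin{proposition}\label{prop:binary}
The operators $\to$, $\eqv$ and $\tri$ are hard.
\end{proposition}

\noindent{\em Proof of proposition.}
For each operator we first give a step with effect $a\to b$, for non-private variables $a,b$, that is ready whenever $a\ll b$ and $b$ is refuted. By (\ref{eq:double}) such a step is also a link, with $h=b$. For $\to$ and $\eqv$ we take $\alpha=(b\to a)\to b$ and $\omega=b$.

\medskip\noindent\textbf{The operator $\to$.} Take $S=(a\to b)\to g$.

\medskip\noindent\textbf{The operator $\eqv$.} The formula $K(a,b)=(a\eqv b)\eqv a$ is equivalent to $(b\to a)\to b$, so it expresses $a\ll b$. Put $\Pi(g,z)=K(g,z)\eqv z$. We claim that $g\ll\Pi(g,z)$ in every model. Where $g$ is true, $K(g,z)$ has the value of $z$. It also has the value of $z$ at a maximal point outside $g$, since no strictly higher point lies in $z\setminus g$. So $\Pi$ is true on $g$ and at all maximal points outside $g$, which proves the claim.

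Take $S=K(K(a,b),\Pi(g,z))$ with $z$ private. If $(a\to b)\to g$ holds, then $K(a,b)\le g\ll\Pi$, so $S$ holds. For (ii), add a new root and make $z$ true exactly at the old points. Then $g\ll z$, so $\Pi=z$. Since $K(a,b)$ holds, $S=z$ is refuted.

\medskip\noindent\textbf{The operator $\tri$.} Here we take the more liberal $\alpha=a\to b$ and $\omega=\delta(b,a)$. With $z,z'$ private, put
\[
H=(z\tri a)\tri b,\qquad B=g\tri(z'\tri g),\qquad S=(H\tri B)\tri B.
\]
In every model $H\le(a\to b)$, and $S$ is equivalent to $(H\eqv B)\to B$. Also $g\ll B$. Indeed $g\le(z'\tri g)\le B$, so $B\to g$ implies $g\eqv(z'\tri g)$ and hence $B$. Now $(a\to b)\to g$ and $H\eqv B$ together imply $B\to g$, and so $B$. This proves (i).

For (ii), add a greatest point and put $z=a$ and $z'=g$. Above each point outside $b$ graft a point at which all variables except $z$ are true. Now $z\tri a=b$, so $H$ and $z'\tri g$ are true everywhere. Add a new root and graft two parts above it. The first is the cone of a point of $b\setminus a$, with $z$ made true throughout. The second is a point at which all variables except $z'$ are true. Both $H$ and $B$ are true on these parts. At the new root the first part makes $H$ false. The second makes $z'\tri g$ false there, and then $B$ is false too, because the old root forces $z'\tri g$ and not $g$. So $H\eqv B$ holds and $S$ is refuted.

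\medskip
Now take the network of $\Psi$, and form a step with effect $A\to B$ for each inequality $A\le B$ in the table below. The variables $m$ and $Y$ are fresh for each test and gate.
\[
\begin{array}{c|l|l}
 & \text{test }(a,b,y) & \text{gate }(p,x,y,g)\\ \hline
\to & (a\to b)\le y & p\le(x\to y^2),\ \ y^2\le y\\
\eqv & K(a,\Pi(b,b'))\le y & p\le K(x,y^2),\ \ y^2\le y\\
\tri & m\le a,\ \ b\le(a\tri m),\ \ (a\tri m)\le y & x\le Y,\ \ p\le(Y\tri y^2),\ \ y^2\le y
\end{array}
\]
Let $\Phi$ be given by Lemma~\ref{lem:balance} with $G=g_0$. In each row the inequalities imply $(a\to b)\le y$ and $p\le(x\to y)$. So if $\Phi$ is refutable, Lemma~\ref{lem:network}(a) shows that $\Psi$ is true.

If $\Psi$ is true, take the model of Lemma~\ref{lem:network}(b), with $m=a\land b'$ and $Y=x\lor y^2$. By (\ref{eq:test}) and (\ref{eq:gate1}),
\[
\Pi(b,b')=b',\qquad K(a,b')\le(a\to b')=a\tri m,\qquad K(x,y^2)=Y\tri y^2=(x\to y^2).
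\]
By (\ref{eq:test})--(\ref{eq:gate2}), every inequality in the table other than $m\le a$ holds with $\ll$ and has a refuted right side. The step for $m\le a$ is ready as well, because $\delta(a,m)=\delta(a,b')$ is refuted. Hence $\Phi$ is refutable.
\QED

\subsection{Weak operators}

Let \cc{} now be weak, of arity $k$. A \emph{$\delta$-formula} is built from \cc-formulas by $\lor$ and by $\psi\mapsto\delta(A,\psi)$, where $A$ is a \cc-formula.

\begin{definition}[Surrogates]
Let $\psi$ be a positive formula. Let $\tau$ be a \cc-formula with a set $Z$ of \emph{auxiliary} variables not occurring in $\psi$, such that $\psi\to\tau$ is valid. We call $\tau$ an \emph{approximation} of $\psi$ if, whenever $\psi$ is refuted, we can arrange that $\tau$ is refuted by changing $Z$. We call $\tau$ a \emph{surrogate} of $\psi$ if, whenever $\psi\ll U$ with $U$ free of $Z$, we can arrange that $\tau=U$ by changing $Z$.
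\end{definition}

By (\ref{eq:double}), every surrogate is an approximation.

\begin{lemma}\label{lem:surrogate}
For every $\delta$-formula of depth $d$ we can construct a surrogate of depth $O(d+1)$ that contains an auxiliary variable.
\end{lemma}

\noindent{\em Proof of lemma.}
Put $u(A)=\cc(A,z_2,\ldots,z_k)$, with fresh $z_i$ at each use.

\medskip\noindent\textbf{Claim 1.} \emph{For a \cc-formula $A$, the formula $u(A)$ is a surrogate of $A$.}

Let $A\ll U$. If $U$ holds, make the $z_i$ true. Otherwise add a greatest point, and take the pairs $(w,P)$ with $P\subseteq\{2,\ldots,k\}$ such that $P=\emptyset$ if $w\notin U$, and $P\ne\emptyset$ if $w\in U\setminus A$. With the product order they form a rooted p-morphic preimage. Make $z_i$ true when $i\in P$. On $U$ some argument of $u(A)$ is true. A point outside $U$ has the pattern $\emptyset$. It sees the other patterns without $1$ over a point of $U\setminus A$, and those with $1$ over the greatest point. So $u(A)=U$.

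\medskip\noindent\textbf{Claim 2.} \emph{If $\tau$ approximates $\psi$, then $u(\tau)$ is a surrogate of $\psi$.}

Let $\psi\ll U$. For each $w\notin U$ choose $w'\ge w$ in $U\setminus\psi$, and graft above $w$ a variant of the cone of $w'$ that refutes $\tau$. Make the auxiliary variables false at the old points. Now $\tau\ll U$, and Claim 1 applies.

\medskip\noindent\textbf{Claim 3.} \emph{For variables $a,b$, the formula $\delta(a,b)$ has an approximation $D(a,b)$.}

Let $F$ be the family of patterns not containing $k$. Let $B_1,\ldots,B_{k-1}$ be surrogates of $b$ with disjoint auxiliary variables, to be chosen below, and put
\[
R_a=\cc(B_1,\ldots,B_{k-1},a),\qquad R_b=\cc(B_1,\ldots,B_{k-1},b).
\]
Suppose that $\delta(a,b)$ is refuted. Then $a$ and $b$ are false at the root, and there is a point $w\in a\setminus b$. Take the product with the power set of $[k-1]$, and let $U_i$ consist of $b$ and the pairs $(v,P)$ with $i\in P$. As $b\ll U_i$, we can afterwards arrange $B_i=U_i$. So we may compute $R_a$ and $R_b$ in this product, with $U_i$ in place of $B_i$. The arguments of $R_a$ show all patterns, over the root and over $w$ together. So $R_a$ is refuted. At $(w,\emptyset)$ the formula $R_a$ is true, and the arguments of $R_b$ show all patterns of $F$ above this point.

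If $F$ is good, take $B_i=u(b)$ and $D=R_a$. Under $a\to b$ only the patterns of $F\cup\{[k]\}$ occur, so $\delta(a,b)\to D$ is valid, and we are done.

Suppose that $F$ is bad. Put $E(A,B)=\cc(A,z_2,\ldots,z_{k-1},B)$ with fresh $z_i$. It follows from each of $A$, $B$ and $A\eqv B$. If $\delta(A,B)$ is refuted, we can arrange that $E(A,B)$ is refuted, because the product with the power set of $\{2,\ldots,k-1\}$ realizes $F$. By (\ref{eq:double}) and Claim 1, $E(u(b),b)$ therefore approximates $b$. Moreover $b\ll E(u(b),b)$ in every model, since $E(u(b),b)\to b$ implies $u(b)\eqv b$. Take each $B_i$ of the form $u(E(u(b),b))$, and put $D=E(R_a,R_b)$. We saw above how to refute $\delta(R_a,R_b)$, and hence $D$.

It remains to derive $D$ from $\delta(a,b)$. Clearly $a$ implies $D$. Assume $a\le b$; it suffices to show that $R_a=R_b$. Both are true at a point where some $B_i$ is true. Consider a point where none is. Since $b\ll B_i$ for each $i$, it sees a point at which all $B_i$ are true and $b$ is false. So it sees the pattern $[k-1]$ for both $R_a$ and $R_b$. Wherever some $B_i$ is false, both $a$ and $b$ are false. The two families of patterns thus agree except possibly for $[k]$, and $R_a=R_b$.

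\medskip
We finish by induction on the $\delta$-formula, writing $\hat\psi$ for the surrogate of $\psi$. The basis is Claim 1. For the inductive step it suffices, by Claim 2, to find an approximation. For $\psi_1\lor\psi_2$ take $\cc(\hat\psi_1,\hat\psi_2,z_3,\ldots,z_k)$. In the product with the power set of $[k]$, make $z_i$ true when $i\in P$, and arrange that $\hat\psi_i$ is the union of $\psi_i$ and the pairs with $i\in P$. If $\psi_1\lor\psi_2$ is refuted, all patterns occur. For $\delta(A,\psi)$ take $D(A,\hat\psi)$. With $U$ obtained from $\psi$ as in (\ref{eq:double}), the formula $\delta(A,U)$ is refuted if $\delta(A,\psi)$ is. Arrange $\hat\psi=U$ and use Claim 3.
\QED

Surrogates can serve as goals. To obtain hypotheses we force the arguments of \cc{} to show so many patterns that the truth of \cc{} excludes one more. Fix a maximal good family $\G$ containing $\emptyset$. It contains $[k]$, but not every pattern. Fix a pattern $X\notin\G$ that is maximal under inclusion, and fix $j\in[k]\setminus X$. Then
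\[
X\ne\emptyset,\qquad \G\cup\{X\}\text{ is bad},\qquad X\cup\{j\}\in\G.
\]
Below, $P$ ranges over $\G\setminus\{\emptyset,[k]\}$.

\begin{definition}[Switches]
A \emph{switch} has a $\delta$-formula $x$ as \emph{input} and a \cc-formula $y$ as \emph{port}. It uses fresh variables $v_P$, and $T_l$ for $l\ne j$. We write $T_j$ for $y$. The $T_l$ with $l\notin X\cup\{j\}$ are its \emph{leaks}. For $l\ne j$, the \emph{bound} $A_l$ of $T_l$ is the disjunction of the $v_P$ with $l\in P$, together with $x$ if $l\in X$. If this disjunction is empty, $T_l$ has no bound. Put
\[
H=\cc(T_1,\ldots,T_k),\qquad O=\bigvee_{l\notin X}T_l,\qquad \nu=\bigvee_l T_l\lor\bigvee_P\nu_P,
\]
where $\nu_P$ is $\delta(v_P,\bigvee_{l\notin P}T_l)$ if $j\notin P$, and is $\delta(y,\delta(v_P,\bigvee_{l\notin P}T_l))$ if $j\in P$.
\end{definition}

\begin{lemma}\label{lem:switch}
\begin{itemize}
\item[(a)] Suppose that $A_l\le T_l$ for all bounds. Then every point outside $\nu$ sees all patterns of $\G\setminus\{[k]\}$, and $H\le\nu\lor(x\to O)$.
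\item[(b)] Suppose that $x\ll x\lor y$ and $\delta(L,x\lor y)\le U$, for up-sets $L$ and $U$. By changing the fresh variables of the switch we can arrange that $A_l\ll T_l$ for all bounds, that every leak is contained in $L$, and that
\[
\nu\le U,\qquad (x\to y)\le H\le U\lor(x\to y).
\]
\end{itemize}
\end{lemma}

\noindent{\em Proof of lemma.}
(a) A point outside $\nu$ has the pattern $\emptyset$, and it sees $P$ because $\nu_P$ is false. If it also sees a point of $x\setminus O$, then it sees $X$, and $H$ is false.

(b) Write $Y=x\lor y$, and note that $L\lor Y\le U$. Add a greatest point. On the points obtained so far, which we call old, make every $v_P$ false, put $T_l=Y$ for $l\in X$, and let each leak be $L\land y$. The pattern of an old point is then $\emptyset$ outside $Y$, is $X$ on $x\setminus y$, and is $X\cup\{j\}$ or $[k]$ on $y$.

Every $w\notin U$ sees a point of $L\setminus Y$, which in turn sees a point of $(L\land y)\setminus x$. For each such $w$ and each $P$, choose $w'\ge w$ of the first kind if $j\notin P$, and of the second kind if $j\in P$. Graft above $w$ a copy of the cone of $w'$, preceded by two additional copies $w_0<w_1$ of $w'$. On this graft:
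\begin{itemize}
\item $v_P$ is true except at $w_0$, and the other variables $v_{P'}$ are false;
\item $T_l$ is true everywhere if $l\in P\setminus\{j\}$;
\item if $l\notin P\cup\{j\}$, then $T_l$ is false at $w_0,w_1$ and agrees with $Y$ on the copied cone.
\end{itemize}
These values are persistent, since $w$ has the pattern $\emptyset$. The points $w_0,w_1$ have the pattern $P$, and they witness that $\nu_P$ is false at $w$. The grafts lie in $L$. Hence $\nu\le U$ and the leaks lie in $L$.

We check that each point outside $T_l$ sees a point of $T_l\setminus A_l$. An old point uses an old point of $Y\setminus x$ if $l\in X$, and the old greatest point if $T_l$ is a leak. If a point of a graft for $P$ is outside $T_l$, then $l\notin P$. The point is $w_0$, $w_1$, or a point of the copied cone outside $Y$. Since $w'\notin x$ and $x\ll Y$, it sees a point of the copied cone in $Y\setminus x$. There $T_l$ is true and $A_l$ is false.

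On the grafts $H$ is true, because the patterns are nonempty, and $U$ is true. An old point that forces $x\to y$ has $Y=y$ on its cone. It sees only the patterns $\emptyset$, $X\cup\{j\}$, $[k]$ and the $P$, all of which are in $\G$. So it forces $H$. An old point outside $U\lor(x\to y)$ sees $\emptyset$, every $P$ and $X$, so it does not force $H$.
\QED

The bounds are enforced by substitution. Suppose that some variables $t$ have $\delta$-formulas $A_t$ as bounds, with no circular dependence. Their \emph{unfolding} $*$ replaces each such $t$, recursively, by one fixed surrogate $t^*$ of $A_t^*$ with its own fresh auxiliary variables. Then $A_t^*\to t^*$ is valid. If $A_t\ll t$ for all such $t$ in a model, we can arrange $t^*=t$ for all of them, one after another, by changing the auxiliary variables.

\begin{lemma}\label{lem:step}
An unfolded switch yields a step with effect $x^*\to O^*$, with $\alpha=H^*$ and $\omega=\nu^*$. Its private variables are fresh ones and the auxiliary variables introduced for the $T_l$ with $l\in X$. Moreover, \cc{} has a link.
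\end{lemma}

\noindent{\em Proof of lemma.}
Let $S(g)$ be a surrogate of $\delta(H^*,\nu^*\lor g)$. Condition (i) follows from Lemma~\ref{lem:switch}(a). For (ii), suppose that $H^*$ holds and that $\nu^*$ and $g$ are refuted. Add a new root, and graft above it a copy of the model in which all private variables are true. At the root of the copy, $T_l^*$ is true for $l\in X$, because it contains a private variable. The other $T_l^*$ contain none, so they are false there. The new root therefore sees $X$, and it sees $\G\setminus\{[k]\}$ through the old root. So it does not force $H^*$, while the old root forces $H^*$ and not $\nu^*\lor g$. Thus $\delta(H^*,\nu^*\lor g)$ is refuted, and we can arrange that $S$ is refuted.

For the link, take a switch with input $a$ and a fresh variable $y$ as port, and let $h$ be a surrogate of $O^*$. Its step remains a step when the effect is weakened to $a\to h$. If $a$ is refuted, use (\ref{eq:double}) twice to get $a\ll y\ll L$ with $L$ refuted. Apply Lemma~\ref{lem:switch}(b), with $U$ the set of all points except the root, and unfold. The step is now ready and $O^*\le L$ is refuted. So we can arrange that $h$ is refuted.
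\QED

\begin{proposition}\label{prop:weak}
Every weak operator is hard.
\end{proposition}

\noindent{\em Proof of proposition.}
Take the network of $\Psi$. We use one switch for each test and three for each gate, and give each switch a \emph{target} in $V$. In the table, $H_\circ$ and $\nu_\circ$ are the formulas of the switch of kind II for the same gate.
\[
\begin{array}{c|l|c|c|c}
\text{kind}& &\text{input}&\text{port}&\text{target}\\ \hline
\text{I}&\text{test }(a,b,y)&\delta(a,b)&y^2&y\\
\text{II}&\text{gate }(p,x,y,g)&x&y^2&y\\
\text{III}&\text{gate }(p,x,y,g)&\nu_\circ&g^2&g\\
\text{IV}&\text{gate }(p,x,y,g)&p&H_\circ&g
\end{array}
\]
Give each $r\in V$ as its bound a balanced disjunction of $r^2$ and the leaks of all switches with target $r$.

The bounds of the leaks mention only the variables $v_P$. The bounds of the variables of $V$ mention only leaks and the $r^2$. The remaining bounds mention the $v_P$, variables of $V$ and, for kind III, the variables and port of a switch of kind II. So the dependence is acyclic and of constant height, and all unfolded formulas have depth $O(\log|\Psi|)$.

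Form the steps of the switches of kinds I, III and IV. The private variables of each occur only in that step. Let $\Phi$ be given by Lemma~\ref{lem:balance} with $G=g_0^*$. It has logarithmic depth and is computable in polynomial time.

Suppose that $\Phi$ is refutable. Then some model satisfies all the effects and refutes $g_0^*$. Read each variable $t$ as $t^*$, so that all bounds are respected. Kind I gives $(a\to b)\le y$. Kind IV gives $p\le H_\circ\lor g$. Lemma~\ref{lem:switch}(a) gives $H_\circ\le\nu_\circ\lor(x\to y)$, and kind III gives $\nu_\circ\le g$. Hence $p\le g\lor(x\to y)$, and $\Psi$ is true by Lemma~\ref{lem:network}(a).

Suppose that $\Psi$ is true, and start from the model of Lemma~\ref{lem:network}(b). We apply Lemma~\ref{lem:switch}(b) to the switches in turn, always with $L=r^1$, where $r$ is the target. Begin with kind II and take $U=g^3$. The hypotheses are exactly (\ref{eq:gate1}), and we obtain
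\begin{equation}\label{eq:inner}
\nu_\circ\le g^3,\qquad (x\to y^2)\le H_\circ\le g^3\lor(x\to y^2).
\end{equation}
For the other kinds let $U$ be the set of all points except the root. It suffices that $\text{input}\ll\text{port}$ and that $\delta(L,\text{port})$ is refuted. For kind I this follows from (\ref{eq:test}) and $y^2\ll y^1$. For kind III it follows from $\nu_\circ\le g^3\ll g^2\ll g^1$. For kind IV it follows from (\ref{eq:gate2}) and (\ref{eq:inner}). For each of these switches $H$ now holds and $\nu$ is refuted.

The bound of each $r\in V$ is contained in $r^1$, and $r^1\ll r$. So $A_t\ll t$ for every variable $t$ that has a bound, and we can arrange $t^*=t$ throughout. All steps are then ready and $g_0^*$ is refuted. By Lemma~\ref{lem:balance}, $\Phi$ is refutable.
\QED

\subsection{The classification}

\begin{theorem}\label{thm:main}
Let $C$ be a finite set of first-degree operators.
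\begin{itemize}
\item[(a)] Suppose that all are lattice operators. Then a formula of \LC{} is valid if and only if it is classically true when all variables are false. \textbf{Derivability} is in P if $C$ is definable from $\{\land,\top,\bot\}$ or from $\{\lor,\top,\bot\}$, and is coNP-complete otherwise.
\item[(b)] Suppose that some operator is not a lattice operator. Then \textbf{Derivability} in \LC{} is PSPACE-complete, even with a single variable as the only assumption. If some operator of $C$ is classically true when all its arguments are false, then \textbf{Validity} is PSPACE-complete. Otherwise \LC{} has no theorems.
\end{itemize}
Completeness is meant under polynomial-time many-one reductions.
\end{theorem}

\noindent{\em Proof of theorem.}
(a) Lattice formulas are evaluated pointwise, so their intuitionistic and classical consequence relations coincide. The first claim follows by monotonicity. By \cite{BMTV}, classical derivability for a finite set of operators is in P if the set is definable from the constants and just one of conjunction, disjunction and exclusive disjunction, and is coNP-complete otherwise. Monotone affine functions are constants or projections, so the second claim follows.

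(b) Replace each compound sub-formula by a fresh variable and assume its defining equivalence. This reduces both problems to Intuitionistic Logic, which is in PSPACE \cite{Statman,Svejdar}.

For hardness, let \cc{} be given by Lemma~\ref{lem:minimal}. It is hard by Propositions~\ref{prop:binary} and~\ref{prop:weak}. Rewrite the formula obtained from $\Psi$ with the original operator and $\top$. Its depth is still logarithmic, so its size is polynomial, and it is valid exactly when $\Psi$ is false. Replacing $\top$ by a fresh variable, taken as an assumption, gives a reduction to \textbf{Derivability}.

If $\mathbf d\in C$ is true on all-false arguments, then $\{\emptyset\}$ is good for $\mathbf d$, and it remains good when the full pattern is added. So $\mathbf d(p,\ldots,p)$ is valid and can replace $\top$. If there is no such $\mathbf d$, every formula is classically false when all variables are false.
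\QED

For operators of the form (\ref{eq:prawitz}), the condition for having theorems can be read off the rules: in some introduction rule, every premise discharges at least one assumption.

\begin{corollary}
\textbf{Validity} is PSPACE-complete for each operator in (\ref{eq:examples}) taken alone. The equational theory of equivalential algebras is PSPACE-complete.
\end{corollary}

\noindent{\em Proof of corollary.}
All four operators are true on all-false arguments. The first is not classically monotone, and the others are classical tautologies that are not intuitionistically valid. So none is a lattice operator. An identity $s=t$ holds in all equivalential algebras exactly when $s\eqv t$ is intuitionistically valid \cite{KW}. In particular $s$ is valid exactly when $s=(p\eqv p)$ is such an identity.
\QED

\section{A brief discussion on truth-tables and nested implications}

Geuvers and Hurkens \cite{GH} derive intuitionistic Natural Deduction rules from an arbitrary truth-table $f$. In their Kripke semantics the operator $\cc_f$ is true at a point when $f$ is true of every pattern seen by that point. Such operators may involve negation, but our result still locates the PSPACE-complete cases. Call $f$ \emph{convex} if $f(P)=f(R)=1$ and $P\subseteq Q\subseteq R$ imply $f(Q)=1$.

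\begin{corollary}
Let $C$ be a finite set of truth-table operators such that \LC{} has a theorem. \textbf{Validity} in \LC{} is PSPACE-complete if one of the tables is not convex, and is in coNP otherwise.
\end{corollary}

\noindent{\em Proof of corollary.}
Each $\cc_f$ is defined by a conjunctive normal form of $f$, with the clauses read as implications. This gives membership in PSPACE as before. Let $P,Q,R$ witness that $f$ is not convex. If $f([k])=1$, every clause has a positive literal. Then $\cc_f$ is a first-degree operator that is not monotone, and the proof of Theorem~\ref{thm:main}(b) applies, with a fixed theorem in place of $\top$. If $f([k])=0$, then $\cc_f(\top,\ldots,\top)$ defines $\bot$. Substituting it for the arguments outside $R$ brings us back to the first case.

A convex $f$ is $m\land\neg m'$ for monotone $m$ and $m'$, and the same formula defines $\cc_f$. By the disjunction property, $m(A_1,\ldots,A_k)$ is valid exactly when $m$ is true of the set of $i$ for which $A_i$ is valid. By Glivenko's theorem, $\neg m'(A_1,\ldots,A_k)$ is valid exactly when it is a classical tautology. So \textbf{Validity} is a monotone combination of polynomially many coNP conditions, and is in coNP.
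\QED

The restriction to the first degree cannot be removed from Theorem~\ref{thm:main}. Let $C$ consist of $\top$ and $p*q=(p\to q)\to p$. This operator is equivalent to $p$ classically but not intuitionistically, so it is not a lattice operator. A formula of \LC{} follows intuitionistically from its leftmost leaf and is classically equivalent to it. Hence it is valid exactly when that leaf is $\top$, and \textbf{Validity} is trivial.

\section{Conclusion}

For operators given by Prawitz's introduction schema and inversion, the hypothesis that the logic includes \mil{} is not needed for PSPACE-completeness of \textbf{Validity}. It is enough to have one theorem and one operator that is not definable from $\land,\lor,\top,\bot$. In every other case the problem is trivial. The hard formulas have logarithmic depth, so the result does not depend on how often a definition repeats its arguments.

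\subsection{Further investigation}

Two extensions remain open. The first allows $\bot$ as a premise in operators with several introduction rules. Our constructions use a point at which everything is true, and adding such a point is not harmless for those operators. The second allows rules of higher level \cite{SH}, and hence nested implications. The example of $p*q$ shows that a different criterion will be needed there.

\end{document}
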